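# How Much Private Information Gets Past a Wasserstein Critic?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein privacy network adds noise to the output of a privatiser and scores the result by a 1-Wasserstein distance $w$. We ask how much can leak at a given score when the private variable has many classes and the privatiser is unrestricted. Suppose the noise has $k$ i.i.d. coordinates with bounded density and finite variance, and $(\ln k)^2\ll w=O(\sqrt k)$. We prove that the worst-case leak is asymptotically equal to the entropy the noise can gain by being transported over distance $w$, and that a secret of this length can be recovered in full. Among such noises of a given variance, Gaussian noise leaks least. For smooth noise and $k^{-1/4}(\ln k)^7\le w\le(\ln k)^3$, the longest recoverable secret instead has length $w^2\sqrt k$, up to logarithmic factors.

# 1. Introduction

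## 1.1. Motivation

Imagine a clinic that releases filtered scans for research. What it wants to hide is rarely a single bit: it may be an entire medical history. The clinic trains a filter, adds noise, and measures that the distribution of the released scans moves by only a distance $w$ when the history changes. How much of the history can still be read from one scan?

If the noise is Gaussian with variance $\sigma^2$ and the history merely shifts the output by at most $w$, then at most $w^2/(2\sigma^2)$ nats leak, however many pixels there are. A general filter can do far worse. We determine how much worse, and how the answer depends on the noise.

## 1.2. Wasserstein critics for privacy

Generative adversarial privacy [1] trains a privatiser against an adversary who guesses the private variable $Y$ from the release $Z$. The thesis [2] replaces this adversary by a critic, which estimates the 1-Wasserstein distance between $Z\mid Y=0$ and $Z\mid Y=1$. It proves that the leak vanishes with this distance under Lipschitz and tightness conditions, and enforces the first condition by adding Gaussian noise.

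For more classes, [2, Section 4.3] suggests comparing each $Z\mid Y=y$ with $Z$ itself, but gives no bound for this critic. That is the critic we study.

### 1.2.1. Entropy and transport

The closest earlier results are upper bounds. Polyanskiy and Wu [3] show that, after Gaussian smoothing, entropy is $O(\sqrt k)$-Lipschitz in the 2-Wasserstein distance, with a constant depending on the power of the input. They also give a 1-Wasserstein estimate for bounded inputs. The HWI inequality [4] and its dimensional form [5] bound entropy differences by Fisher information and the 2-Wasserstein distance. For that larger distance they already give Gaussian bounds of the shape found below. These results do not say how much a privatiser can actually leak.

Our proofs adapt wiretap coding [6, 7] and soft covering [8]. In wiretap coding the eavesdropper's channel is given. Here its role is played by a transport plan, which may depend on both the code and the secret. Related problems are covert communication [9], where closeness is measured by a statistical divergence, and coding for noise known only up to a Wasserstein ball [10].

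## 1.3. Our contributions

- We bound the leaked information by the critic value for any additive noise with finite entropy and mean. No support or power bound is needed.
- For i.i.d. noise with bounded density and finite variance, we prove that this bound is asymptotically attained when $(\ln k)^2\ll w=O(\sqrt k)$, and reduce it to a one-dimensional formula.
- We show that Gaussian noise is the unique minimiser of this formula at a given variance.
- For smooth noise and small critic values, we prove a quadratic law for recoverable secrets, up to logarithmic factors.

### 1.3.1. Structure of this paper

Chapter 2 sets up the problem. Chapter 3 states the results and gives the short proofs, and Chapter 4 discusses their limits. The longer proofs are in the appendices.

# 2. Privatisers with many classes

## 2.1. Notation

The private variable $Y$ takes finitely many values. The privatiser's direct output is a random vector $A\in\mathbb R^k$ with finite first moment. We allow any joint distribution of $(Y,A)$. The release is $Z=A+N$, where the noise $N$ is independent of $(Y,A)$.

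Write $P_y$ for the law of $Z\mid Y=y$, and $d_W$ for the Euclidean 1-Wasserstein distance. The *critic value* is
$$\sum_y \mathbb P(Y=y)\,d_W(P_y,P_Z).$$
For a uniform bit, this is half the distance used in [2].

We measure the worst-case leak in two ways, both in nats:

- $\mathcal I_k(w)$ is the supremum of $I(Y;Z)$ over all $(Y,A)$ with critic value at most $w$.
- $\mathcal B_k(w)$ is the supremum of $\ln n$ over those such pairs in which $Y$ is uniform on $n$ classes and can be recovered from $Z$ with error probability at most $1/k$.

Fano's inequality gives
$$(1-1/k)\,\mathcal B_k(w)\le \mathcal I_k(w)+\ln 2. \tag{2.1}$$

Except in Theorem 1, the coordinates of $N$ are i.i.d. with a fixed bounded density $p$, mean zero and finite variance $\sigma^2$. Differential entropy is denoted by $h$. The Fisher information is $J=\int (p')^2/p$, with $J=\infty$ if $p$ is not absolutely continuous.

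## 2.2. Intermezzo: entropy gain

Suppose we may move one coordinate of the noise by a root-mean-square distance $\omega$. The most entropy we can gain is
$$\Gamma(\omega)=\sup\{h(V)-h(N_1):\ \mathbb E(V-N_1)^2\le\omega^2\}.$$
The supremum is over real random variables $V$ with a density, coupled in any way with $N_1$. This is the constrained form of one step of the Jordan–Kinderlehrer–Otto scheme for the heat equation [11].

# 3. Critic value versus leaked information

## 3.1. Main results

**Theorem 1.** *Let $N$ be any noise on $\mathbb R^k$ with finite first moment and finite entropy. If the critic value is at most $w$, then*
$$I(Y;Z)\le\sup\{h(V)-h(N):\ d_W(V,N)\le w\}.$$

**Corollary 2.** *For Gaussian noise, every $k\ge1$ and every $w\ge0$,*
$$\mathcal I_k(w)\le k\ln\Big(1+\frac{w}{\sigma\sqrt k}\Big)+\frac12 .$$

Our main theorem evaluates the bound of Theorem 1 and shows that it is attained.

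**Theorem 3.** *Let the noise be i.i.d. with bounded density and finite variance. Let $w=w_k$ satisfy $w/(\ln k)^2\to\infty$ and $w=O(\sqrt k)$. Then, as $k\to\infty$,*
$$\mathcal I_k(w)\sim\mathcal B_k(w)\sim k\,\Gamma(w/\sqrt k).$$

**Proposition 4.** *The function $\Gamma$ is finite, nondecreasing and concave, with $\Gamma(0)=0$ and $\lim_{\omega\downarrow0}\Gamma(\omega)/\omega=\sqrt J$. For each $\omega>0$,*
$$\Gamma(\omega)\ge\ln(1+\omega/\sigma),$$
*with equality if and only if the noise is Gaussian.*

In particular, if $J<\infty$ and $(\ln k)^2\ll w\ll\sqrt k$, the leak is asymptotic to $w\sqrt{kJ}$. In this range Laplace noise leaks $\sqrt2$ times as much as Gaussian noise of the same variance. For uniform noise the ratio tends to infinity.

For small critic values, recoverable secrets obey a different law. Call the noise *smooth* if $p$ is also positive and $C^2$, with $\int(p'')^2/p<\infty$. Gaussian and logistic noise are smooth.

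**Theorem 5.** *Let the noise be smooth. There is a constant $C$, depending only on $p$, such that for all large $k$ and $k^{-1/4}(\ln k)^7\le w\le(\ln k)^3$,*
$$\frac{w^2\sqrt k}{(\ln k)^{12}}\le\mathcal B_k(w)\le C\,w^2\sqrt k .$$

Theorem 3 is proved in Appendices A and B, and Theorem 5 in Appendix C. Our constructions satisfy $d_W(P_y,P_Z)\le w$ for every $y$. Hence all results also hold if the critic value is defined as a maximum over classes.

## 3.2. Transport plans as eavesdroppers

The proof of Theorem 1 is Wyner's converse argument [6], applied to an optimal transport plan.

*Proof of Theorem 1.* Given $(Y,Z)$, draw $Z'$ from an optimal coupling of $P_Y$ and $P_Z$, conditionally independently of $A$. Then $Z'$ has the law of $Z$, is independent of $Y$, and satisfies $\mathbb E\|Z'-Z\|\le w$. Data processing and independence give
$$I(A;Z\mid Y)\ge I(A;Z'\mid Y)=I(A,Y;Z')\ge I(A;Z').$$
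All these terms are at most $I(A;Z)=h(Z)-h(N)<\infty$. In particular $Z'$ has a density given $A$, so $V=Z'-A$ has a density. Moreover $I(A;Z')=h(Z')-h(V\mid A)\ge h(Z)-h(V)$. Since $Y\to A\to Z$ is a Markov chain,
$$I(Y;Z)=I(A;Z)-I(A;Z\mid Y)\le h(V)-h(N).$$
Finally $V-N=Z'-Z$, so $d_W(V,N)\le w$. ∎

*Proof of Corollary 2.* If $d_W(V,N)\le w$, then $\mathbb E\|V\|\le\sigma\sqrt k+w=:k\theta$. Under this constraint, entropy is maximised by the density proportional to $e^{-\|z\|/\theta}$. Its second moment is $k(k+1)\theta^2$, so its entropy is at most $\frac k2\ln(2\pi e(k+1)\theta^2)$. Subtract $h(N)=\frac k2\ln(2\pi e\sigma^2)$ and use $\frac k2\ln(1+1/k)\le\frac12$. ∎

*Proof of Proposition 4.* On the line, the 2-Wasserstein distance $W_2$ is the $L^2$ distance between quantile functions, and entropy is concave under linear interpolation of quantile functions [12]. Hence $\Gamma$ is concave. Monotonicity and $\Gamma(0)=0$ are clear. The slope at zero follows from the known formula [13, Section 10.4]
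$$\limsup_{W_2(V,N_1)\to0}\frac{(h(V)-h(N_1))^+}{W_2(V,N_1)}=\sqrt J .$$

The choice $V=(1+\omega/\sigma)N_1$ gives the lower bound. Every admissible $V$ has $\mathbb EV^2\le(\sigma+\omega)^2$. This gives finiteness, and equality for Gaussian noise.

Suppose the noise is not Gaussian. Then Stein's identity $\sigma^2\mathbb E\varphi'(N_1)=\mathbb E[N_1\varphi(N_1)]$ fails for some smooth $\varphi$ with bounded derivative. After subtracting a multiple of $x$ and choosing the sign, we have $\mathbb E[N_1\varphi(N_1)]=0$ and $\mathbb E\varphi'(N_1)>0$. For small $\eta>0$, take $V=(1+a)N_1+\eta\varphi(N_1)$, where $a>0$ solves $a^2\sigma^2+\eta^2\mathbb E\varphi(N_1)^2=\omega^2$. Its entropy gain is
$$\mathbb E\ln(1+a+\eta\varphi'(N_1))=\ln(1+\omega/\sigma)+\frac{\eta\,\mathbb E\varphi'(N_1)}{1+\omega/\sigma}+O(\eta^2),$$
so the inequality is strict. ∎

# 4. Discussion

## 4.1. Theory versus practice

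Corollary 2 can be evaluated directly. For $16\times16$ images and a critic value equal to $\sigma$, it limits the leak to about 16 nats, regardless of the number of classes. This assumes that the critic finds the true Wasserstein distance.

Our lower bounds use large random codebooks in $[0,k^3]^k$. They show what the critic value alone can guarantee. We do not claim that training finds these privatisers, or that the attacks are efficient. The exact leak under an amplitude bound remains open, as does the true logarithmic factor in Theorem 5.

## 4.2. Average leak versus recoverable secrets

The two measures of leakage separate when $w$ is small. Take a privatiser from Theorem 3 with critic value $(\ln k)^3$. Use it with probability $w/(\ln k)^3$, and output zero otherwise. By convexity the critic value is at most $w$, and not knowing the coin costs the attacker at most $\ln2$.

Thus $\mathcal I_k(w)\ge cw\sqrt k-\ln2$ for $w\le(\ln k)^3$, whereas smooth noise gives $\mathcal B_k(w)=O(w^2\sqrt k)$. A small critic value protects much better against reliable recovery than against occasional large leaks.

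# A. Proof of the upper bound

Throughout the appendices, $k$ is large and $L=\ln k$. Constants $c,C>0$ may depend on $p$ and on the bound for $w/\sqrt k$.

The function $\Gamma$ involves a second moment, whereas the critic controls only a first moment. We will therefore condition on the distance travelled. This slightly changes the law of the noise, and the next lemma controls the effect. We write $H$ for discrete entropy and $H_2$ for the binary entropy function.

**Lemma A.1.** *Let $U,V$ be real random variables with $\mathbb E(V-U)^2\le\omega^2$. Suppose $V$ has a density and $\mathbb E|V|=b<\infty$. If the law of $U$ is at total variation distance $\delta$ from $p$, then*
$$h(V)\le h(N_1)+\Gamma(\omega)+H_2(\delta)+\delta\ln\frac{2e\|p\|_\infty b}{\delta^2}.$$

*Proof.* Couple $N_1$ with $(U,V)$ so that $D=\{N_1\ne U\}$ has probability $\delta$. Let $V'$ equal $N_1$ on $D$ and $V$ elsewhere. Then $\mathbb E(V'-N_1)^2\le\omega^2$, so $h(V')\le h(N_1)+\Gamma(\omega)$. We also have
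$$h(V)\le H_2(\delta)+(1-\delta)h(V\mid D^c)+\delta h(V\mid D),$$
$$h(V')\ge(1-\delta)h(V\mid D^c)+\delta h(N_1\mid D).$$
The first moment gives $h(V\mid D)\le\ln(2eb/\delta)$. The density bound gives $h(N_1\mid D)\ge\ln(\delta/\|p\|_\infty)$. Combining these proves the lemma. ∎

*Proof of the upper bound in Theorem 3.* Put $\omega=w/\sqrt k$. Let $V\in\mathbb R^k$ have a density and satisfy $\mathbb E\|V-N\|\le w$. Define $K=\lceil k\|V-N\|/w\rceil$. Then $\mathbb EK\le k+1$, so $H(K)\le CL$. Let $T$ be an independent uniform index in $\{1,\dots,k\}$. Subadditivity and concavity of entropy give
$$h(V)\le H(K)+k\,h(V_T\mid K).$$

Given $K=j$, the mean square of $V_T-N_T$ is at most $(j\omega/k)^2$. Let $\delta_j$ be the total variation distance between $p$ and the law of $N_T$ given $K=j$. By Pinsker's inequality and independence of the coordinates,
$$2\,\mathbb E\delta_K^2\le I(N_T;K)\le\frac1k\sum_iI(N_i;K)\le\frac{H(K)}k .$$

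Apply Lemma A.1 for each $j$ and average. Its error term is jointly concave in $(\delta,b)$. Since $\mathbb E\delta_K\le C\sqrt{L/k}$ and $\mathbb E|V_T|\le\sigma+\omega$, the average error is at most $CL^{3/2}/\sqrt k$. Concavity of $\Gamma$ gives $\mathbb E\,\Gamma(K\omega/k)\le(1+1/k)\Gamma(\omega)$. Theorem 1 now yields
$$\mathcal I_k(w)\le(k+1)\Gamma(\omega)+C\sqrt k\,L^{3/2}.$$
By Proposition 4,
$$k\Gamma(\omega)\ge cw\sqrt k\gg\sqrt k\,L^2, \tag{A.1}$$
so the error is of lower order. The bound for $\mathcal B_k$ follows from (2.1). ∎

# B. Proof of the lower bound

Call a quantity *negligible* if it is at most $Ce^{-cL^2}$. Put $R=k^3$, and let $u$ be the uniform density on $[0,R]^m$, where $m\le k$.

A *random codebook* consists of $M$ independent points with density $u$. Its *level* is $t=\ln(M/R^m)$. We identify it with the uniform measure $\mu$ on its points.

All laws below have second moment at most $Ck^7$. For two such laws, Cauchy–Schwarz gives
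$$d_W(P,Q)\le\int\|z\|\,|P-Q|(dz)\le Ck^{7/2}\|P-Q\|_1^{1/2}. \tag{B.1}$$

The first lemma contains the standard packing and soft covering estimates [8], in the form we need.

**Lemma B.1.** *Let $\mu$ be a random codebook of level $t$.*

1. *If $z$ is independent of the codebook, the probability that some codeword $\theta$ has $p^{\otimes m}(z-\theta)\ge e^{t+g}$ is at most $e^{-g}$.*
2. *Let $v$ be a density on $\mathbb R$ with second moment at most $C$. If $0\le f\le\min(v^{\otimes m},e^{t-g})$, then $\mathbb E\|\mu*f-u*f\|_1\le2e^{-g/2}$.*

*Proof.* The set of $\theta$ in the first statement has volume at most $e^{-t-g}$. A union bound proves that statement.

For the second, the variance of $(\mu*f)(z)$ is at most
$$M^{-1}e^{t-g}(u*f)(z)\le e^{-g}\prod_{i=1}^m\frac{q(z_i)}R,$$
where $q$ is the convolution of $v$ with the uniform density on $[0,R]$. The expected $L^1$ distance is therefore at most $e^{-g/2}\big(\int\sqrt{q/R}\big)^m$.

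The integral over $[0,R]$ is at most 1. Outside this interval, apply Cauchy–Schwarz with the weight $1+\operatorname{dist}(z,[0,R])^2$. This bounds the remaining integral by $\sqrt{\pi(1+C)/R}$. Since $R=k^3$, the $m$-th power is at most 2. ∎

For the rest of this appendix, $m=k$ and $s=\sqrt k\,L^2$.

**Lemma B.2.** *Let $v\le k$ be a density with mean zero and second moment at most $C$. Each of the following fails with negligible probability.*

1. *A sample $V$ from $v^{\otimes k}$ satisfies $|\ln v^{\otimes k}(V)+kh(v)|\le s$.*
2. *A random codebook $\mu$ of level at least $-kh(v)+2s$ satisfies $d_W(\mu*v^{\otimes k},u)\le1$.*

*Proof.* We have $\ln v\le L$. Splitting according to whether $|V_1|\le e^{x/3}$ gives $\mathbb P(\ln v(V_1)<-x)\le Ce^{-2x/3}$. So $\ln v(V_1)$ has subexponential norm $O(L)$, and the first statement is Bernstein's inequality.

Apply Lemma B.1 to the restriction of $v^{\otimes k}$ to the set where it is at most $e^{-kh(v)+s}$. The discarded mass is negligible. By (B.1), $\mathbb E\,d_W(\mu*v^{\otimes k},u*v^{\otimes k})$ is negligible too.

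It remains to compare $u*v^{\otimes k}$ with $u$. If $\varphi$ is 1-Lipschitz on $\mathbb R$, then $F(x)=R^{-1}\int_0^R\varphi(x+\theta)\,d\theta$ has a $(2/R)$-Lipschitz derivative. As $v$ is centred, $|\mathbb EF(V_1)-F(0)|\le C/R$. Duality and a coordinatewise coupling give $d_W(u*v^{\otimes k},u)\le Ck/R$. Markov's inequality finishes the proof. ∎

*Proof of the lower bound in Theorem 3.* Put $\omega=(w-6\sigma L^2)/\sqrt k$. By concavity, $\Gamma(\omega)\ge(1-o(1))\Gamma(w/\sqrt k)$.

Choose $V$ within $1/k$ of the supremum defining $\Gamma(\omega)$. Centre it, and add an independent uniform variable on $[-\frac1{2k},\frac1{2k}]$. The resulting variable, still called $V$, has a density $v\le k$, and
$$h(v)\ge h(p)+\Gamma(\omega)-1/k,\qquad \mathbb E(V-N_1)^2\le(\omega+1/k)^2 .$$

Take $n=\lfloor e^{k(h(v)-h(p))-4s}\rfloor$ classes. By (A.1), $\ln n\ge(1-o(1))k\Gamma(w/\sqrt k)$. Give each class $y$ an independent random codebook $\mu_y$ with $\lceil R^ke^{-kh(v)+2s}\rceil$ points. On input $y$, the privatiser samples from $\mu_y$. The union $\mu$ of all the codebooks has level within $\ln2$ of $-kh(p)-2s$.

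We first check recovery. The attacker looks for codewords $\theta$ with $p^{\otimes k}(Z-\theta)\ge e^{-kh(p)-s}$. Except with negligible probability, the true codeword passes by Lemma B.2, and no other passes by Lemma B.1.

We next check the critic. Coupling each noise coordinate with a copy of $V$ gives
$$d_W(P_y,\mu_y*v^{\otimes k})\le(\omega+1/k)\sqrt k .$$
For each $y$, Lemma B.2 therefore gives, except with negligible probability,
$$d_W(P_y,u)\le\omega\sqrt k+2. \tag{B.2}$$
Now apply Lemma B.2 to $\mu$ and the density of $e^{5s/k}N_1$, whose entropy is $h(p)+5s/k$. Except with negligible probability,
$$d_W(P_Z,u)\le(e^{5s/k}-1)\sigma\sqrt k+1=(5+o(1))\sigma L^2. \tag{B.3}$$

By Markov's inequality, we can fix codebooks for which (B.3) holds, the recovery error is negligible, and (B.2) fails for only a negligible fraction of the classes. Discard those classes. The recovery error stays negligible. The law $P_Z$ moves by a negligible distance, because the cube has diameter $k^{7/2}$. Every remaining class then satisfies $d_W(P_y,P_Z)\le\omega\sqrt k+6\sigma L^2=w$. ∎

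# C. Proof of the quadratic law

## C.1. The upper bound

We add a little Gaussian noise and apply the Neyman–Pearson lemma, as in randomised smoothing [14].

Let $\gamma_t$ be the centred Gaussian density of variance $t$, and let $p_t=p*\gamma_t$. Cauchy–Schwarz gives $(p_t'')^2/p_t\le((p'')^2/p)*\gamma_t$. Since $\partial_t\sqrt{p_t}=p_t''/(4\sqrt{p_t})$, it follows that $\|\sqrt{p_t}-\sqrt p\|_2\le Ct$.

Squared Hellinger distance is subadditive over products. So for $\tau=ck^{-1/4}$ and an independent standard Gaussian vector $G$, the laws of $N$ and $N+\tau G$ are within $1/16$ in total variation.

Suppose $\hat Y$ recovers one of $n\ge2$ equally likely classes with probability at least $3/4$. Set $r(y,z)=\mathbb P(\hat Y(z+\tau G)=y)$, and take $Z'$ as in the proof of Theorem 1. Then $\mathbb E\,r(Y,Z)\ge11/16$ and $\mathbb E\,r(Y,Z')\le1/n$.

Let $\Phi$ be the standard normal distribution function. If $\|z-z'\|\le16w$, the Neyman–Pearson lemma gives $r(y,z)\le\Psi(r(y,z'))$, where $\Psi(x)=\Phi(\Phi^{-1}(x)+16w/\tau)$ is increasing and concave. By the inequalities of Markov and Jensen,
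$$\tfrac{11}{16}\le\tfrac1{16}+\Psi(1/n).$$
Hence $16w/\tau\ge\Phi^{-1}(5/8)-\Phi^{-1}(1/n)\ge c\sqrt{\ln n}$. This is the upper bound in Theorem 5. ∎

## C.2. A fragile way to share a secret

The construction of Appendix B cannot reach small $w$, because it pays for all the fluctuations of $\ln p^{\otimes k}(N)$. We instead split the secret over many blocks, arranged so that spoiling a few barely readable blocks destroys it.

A *threshold tree* is a rooted tree with a threshold at each internal node. Given a set of leaves, a leaf is *on* if it belongs to the set. An internal node is on if the number of its children that are on reaches its threshold. The set is *accepted* if the root is on.

We use Shamir's scheme, iterated along the tree [15, 16]. Let $\mathbb F$ be a finite field with more elements than the tree has leaves. Then any $y\in\mathbb F$ can be split randomly into one share in $\mathbb F$ per leaf, such that the shares of an accepted set determine $y$, while the joint law of the shares of any other set does not depend on $y$.

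Give each leaf an independent uniform *rank* in $(0,1)$. Its *type* is *clear* if the rank exceeds $\frac12+\varepsilon$, *dark* if it is below $\frac12-\varepsilon$, and *marginal* otherwise. The next lemma uses iterated majorities of varying sizes, an idea from Mossel and O'Donnell's work on noise sensitivity [17].

**Lemma C.1.** *Let $1/k\le\varepsilon\le1/32$. There are a threshold tree with at most $CL^4\varepsilon^{-2}$ leaves and a set $S$ of marginal leaves, determined by the types, such that $\mathbb E|S|\le L^6$. Except with negligible probability:*

1. *the set of leaves of rank above $\frac12$ is accepted;*
2. *the set of leaves that are neither dark nor in $S$ is not accepted.*

*Proof.* Start with $\varepsilon_0=\varepsilon$. While $\varepsilon_j<1/32$, let $n_j$ be the largest odd integer not exceeding $1/\varepsilon_j$. A node of height $j+1$ takes the majority of $n_j$ nodes of height $j$. Define
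$$\tfrac12+\varepsilon_{j+1}=\mathbb P\big(\mathrm{Bin}(n_j,\tfrac12+\varepsilon_j)>n_j/2\big).$$
Consider the clear leaves, the leaves of rank above $\frac12$, and the non-dark leaves. By symmetry, these three sets turn a node of height $j$ on with probabilities $\frac12-\varepsilon_j$, $\frac12$ and $\frac12+\varepsilon_j$.

For odd $n$, the derivative of $x\mapsto\mathbb P(\mathrm{Bin}(n,\frac12+x)>n/2)$ is $na_n(1-4x^2)^{(n-1)/2}$, where $\sqrt{2/(\pi n)}\le a_n\le1/\sqrt n$. Hence
$$\varepsilon_{j+1}\ge\tfrac12\varepsilon_j\sqrt{n_j}\ge\tfrac14\sqrt{\varepsilon_j}. \tag{C.1}$$
Thus $16\varepsilon_j\ge k^{-2^{-j}}$, and the process stops at a height $D$ with $2^D\le3L$. By (C.1), a node of height $D$ has $\prod_jn_j\le4^D\varepsilon^{-2}$ leaves.

Give the root $\lceil L^2\rceil$ children of height $D$, and let it be on when at least a fraction $31/64$ of them are. Hoeffding's inequality proves statement 1. It also shows that the set of clear leaves is accepted with only negligible probability.

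Call a node *marginal* if it is on for the non-dark leaves and off for the clear leaves. Let $S$ consist of the marginal leaves whose ancestors up to height $D$ are all marginal. Remove $S$ from the non-dark leaves. Non-marginal nodes keep their state, by monotonicity. Induction along the paths of marginal nodes then shows that every marginal node of height $D$ turns off. So the root has the same state as for the clear leaves, which proves statement 2.

It remains to count $S$. Let $x_j$ be the expected number of leaves joined to a given node of height $j$ by a path consisting entirely of marginal nodes. Then $x_0=2\varepsilon$.

Suppose one specified child of a node of height $j+1$ is marginal, and $K$ of the other children are. Then $\mathbb EK\le2$. Given $K$, the number of children that are on for the clear leaves is $\mathrm{Bin}(n_j-1-K,\frac12)$. Each value has probability at most $(n_j-K)^{-1/2}$, and at most $K+1$ values make the parent marginal. The parent is therefore marginal with probability at most
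$$\mathbb E\min\Big(1,\frac{K+1}{\sqrt{n_j-K}}\Big)\le\frac{2\,\mathbb E(K+1)}{\sqrt{n_j}}\le\frac6{\sqrt{n_j}}.$$
By independence of the subtrees and (C.1),
$$x_{j+1}\le6\sqrt{n_j}\,x_j\le12x_j\,\varepsilon_{j+1}/\varepsilon_j.$$
So $x_D\le12^D\le(3L)^{3.6}$, and $\mathbb E|S|=\lceil L^2\rceil x_D\le L^6$. ∎

## C.3. The lower bound

**Parameters.** Put $\varepsilon=wL^{-4}$ and $\beta_0=w^2\sqrt k\,L^{-12}\ge L^2$. Choose a field $\mathbb F$ of characteristic two with $\beta=\ln|\mathbb F|\in[\beta_0+1,\beta_0+2]$. Let $\nu^2=\operatorname{Var}\ln p(N_1)$, which is positive because $p$ is positive and nonconstant. Put $m=\lceil(4\beta/(\nu\varepsilon))^2\rceil$.

Assign a block of $m$ coordinates to each leaf of the tree from Lemma C.1. This uses at most $CL^4\beta^2\varepsilon^{-4}\le CkL^{-4}\le k$ coordinates. The privatiser outputs zero in the others, which we ignore from now on.

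For each block let $\Lambda=\sum_i\ln p(N_i)$, with distribution function $F$. Randomising at atoms if necessary, write $\Lambda=F^{-1}(U)$ with $U$ uniform. Use $U$ as the rank of the leaf. Define
$$t_-=F^{-1}(\tfrac12-\varepsilon),\qquad t_0=F^{-1}(\tfrac12),\qquad t_+=F^{-1}(\tfrac12+\varepsilon).$$
The tail estimate in Lemma B.2 shows that $\ln p(N_1)$ has all moments. By the Berry–Esseen theorem, $F$ is uniformly within $C/\sqrt m\le\varepsilon/4$ of a normal distribution function with variance $m\nu^2$. Consequently
$$t_0-t_-\ge\nu\varepsilon\sqrt m\ge4\beta,\qquad t_+-t_-\le C\beta. \tag{C.2}$$

**The privatiser.** For each leaf $\ell$ and each $x\in\mathbb F$, draw an independent random codebook $\mu_{\ell,x}$ in $[0,R]^m$. All have the same level $t\in[t_-+2\beta,\,t_-+2\beta+1]$. Such a level exists because $t_-\ge-Cm$, so that $R^me^{t_-}\ge1$. On input $y\in\mathbb F$, the privatiser splits $y$ into shares $x_\ell$ and fills block $\ell$ with a sample from $\mu_{\ell,x_\ell}$.

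**Recovery.** On seeing $z$ in a block, the attacker lists every symbol having a codeword $\theta$ with $p^{\otimes m}(z-\theta)\ge e^{t_0}$. The true share is listed whenever the rank exceeds $\frac12$. By Lemma B.1 and (C.2), some false symbol is listed with probability at most $e^{t+\beta-t_0}\le e^{1-\beta}$. By statement 1 of Lemma C.1, the attacker recovers $y$ with negligible error, averaged over the codebooks.

**A cheap transport plan.** Put $a=(t_+-t_-)/m\le1$. Obtain $\tilde Z$ from $Z$ by multiplying the noise in the blocks of $S$ by $e^a$. Let $\tilde P_y$ be its law given $Y=y$.

Condition on one noise coordinate of a block. By (C.2) and Berry–Esseen for the other $m-1$ coordinates, the block is then marginal with probability at most $C\varepsilon$. Its unconditional probability of being marginal is $2\varepsilon$. Hence the noise in a marginal block has conditional mean squared norm at most $Cm$. Since $S$ depends only on the types and the blocks are independent,
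$$d_W(P_y,\tilde P_y)^2\le Ca^2m\,\mathbb E|S|\le C\varepsilon^2L^6. \tag{C.3}$$

**The plan erases the secret.** Given the shares, $\tilde Z$ has density
$$\sum_\xi\ \bigotimes_\ell\ \mu_{\ell,x_\ell}*f_{\ell,\xi}.$$
Here $\xi$ ranges over assignments of types to the leaves. The function $f_{\ell,\xi}$ is the density of the noise in block $\ell$, restricted to the event that its type is $\xi_\ell$, and dilated if $\ell\in S(\xi)$. Its integral is the probability of that type.

Call $\ell$ *hidden* if it is dark or lies in $S$. A dark leaf has $f_{\ell,\xi}\le e^{t_-}$. A leaf in $S$ has $f_{\ell,\xi}\le e^{t_+-am}=e^{t_-}$. In these two cases $f_{\ell,\xi}$ is also dominated by the product density of the undilated or dilated noise, respectively. By Lemma B.1, replacing $\mu_{\ell,x_\ell}$ by $u$ in a hidden factor changes that factor by at most $2e^{-\beta}$ in expected $L^1$ norm.

Make these replacements one leaf at a time. The masses of the other factors sum to one over their types, so the total expected change is at most $6ke^{-\beta}$.

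After the replacements, the term for $\xi$ involves only the shares of leaves that are not hidden. If statement 2 of Lemma C.1 holds for $\xi$, the average of this term over the shares does not depend on $y$. The remaining terms have negligible total mass. Thus $\mathbb E\|\tilde P_y-\tilde P_0\|_1$ is negligible, and by (B.1) so is $\mathbb E\,d_W(\tilde P_y,\tilde P_0)$.

**Conclusion.** By Markov's inequality, fix codebooks with negligible recovery error such that $d_W(\tilde P_y,\tilde P_0)\le1/k$ for at least half of the classes. Keep only those classes. There are at least $e^{\beta_0}$ of them, and the recovery error at most doubles. By (C.3), any two of them satisfy
$$d_W(P_y,P_{y'})\le C\varepsilon L^3+2/k\le w .$$
Convexity gives $d_W(P_y,P_Z)\le w$, which completes the proof of Theorem 5. ∎
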